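Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE NUMBER OF STAGES IN THE SEARCH FOR AN INTERIOR POINT

**Abstract.** Ivanov's procedure finds an interior point of a system of $m$ inequalities in $\mathbb R^n$ in at most $m$ stages. Suppose that the violated inequalities are linear and that each stage is solved to within a factor of two. Let $\rho\ge2$ bound the ratio of the outer radius of the starting region to the inner radius of the feasible set. We prove that for $n\ge2$ there are at most $\exp(C\sqrt n\ln^{5/2}n)\ln\rho$ stages, whatever $m$ is. For large $n$ and $\rho\ge n$ we construct linear systems, with unequally scaled or repeated constraints, that need $\exp(cn^{1/3})\ln\rho$ stages even when the stages are solved almost exactly. The worst-case dependence on the dimension is thus superpolynomial but subexponential.

A descent method that stays in the feasible set must first be given a point of that set. In part A of <sup>(1)</sup>, V. V. Ivanov obtains such a point in stages. The sum of the violated constraints is decreased over the region where the others hold, and a constraint that becomes satisfied is kept. Related devices are used to start the simplex method <sup>(2)</sup> and barrier methods <sup>(3)</sup>. Every stage gains a constraint, so $m$ stages suffice. This is the estimate given in <sup>(1)</sup>, and we know of no better one in the literature.

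Here we ask how far this estimate can be improved. For linear constraints and accurately solved stages, the number of stages turns out to be logarithmic in the condition number $\rho$, as for a cutting-plane method. The coefficient of $\ln\rho$, however, has intermediate growth in the dimension. Only stages are counted, so the way in which they are solved plays no part, and the convergence theorem of <sup>(1)</sup> is not used.

Let $H_1,\dots,H_m$ be convex functions on $\mathbb R^n$, and let $P_1$ be a starting point. Given $P_s$, put

$$V_s=\{j:H_j(P_s)\ge0\},\qquad Q_s=\sum_{j\in V_s}H_j,\qquad D_s=\{P:H_j(P)<0\text{ for all }j\notin V_s\}.$$

If $V_s$ is empty, the procedure stops. Otherwise stage $s$ selects $P_{s+1}\in D_s$ with $Q_s(P_{s+1})<0$. We write $N$ for the number of stages and make three assumptions.

(a) The functions $H_j$, $j\in V_1$, are affine.

(b) The region $D_1$ lies in a ball of radius $R$, and all the $H_j$ are negative on a ball $B$ of radius $r\ge R/\rho$.

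(c) For some $\theta\in[\frac12,1)$, every stage achieves $Q_s(P_{s+1})\le\theta\inf_{D_s}Q_s$.

Conditions (a) and (c) are not imposed in <sup>(1)</sup>. We show at the end that if either is dropped, no bound in terms of $n$ and $\rho$ exists.

Let $d,K\ge1$. Call a real square matrix $M$ *$(d,K)$-ordered* if its rank is at most $d$ and

$$M_{ii}=1,\qquad 0\le M_{ij}\le K,\quad -K\le M_{ji}\le0\quad(i<j).$$

The number of stages is governed by how large such a matrix can be. The closest earlier result is that of Alon, Lee, Shraibman and Vempala <sup>(4)</sup>: the least rank of an entrywise approximation, with fixed error, to the triangular sign matrix of order $T$ lies between constant multiples of $\ln^2T$ and $\ln^3T$. We use their upper-bound construction in part C. Their lower bound, like those of <sup>(5,6)</sup>, concerns entries close to prescribed values. Our off-diagonal entries have only prescribed signs and may vanish, so part B needs a different argument.

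**A. Passing from a slow run to a matrix.** As in cutting-plane methods <sup>(7)</sup>, we measure progress by volume. The sets $V_s$ and $D_s$ decrease with $s$. Hence $Q_s(P_t)\ge0$ for $t\le s$. For $t>s$ we have $P_t\in D_{t-1}\subset D_s$, and

$$Q_s(P_t)=Q_{t-1}(P_t)+\sum_{j\in V_s\setminus V_{t-1}}H_j(P_t)<0.$$

Introduce the affine functions $u_s=Q_s/Q_s(P_{s+1})$, $1\le s\le N$, and the decreasing convex sets

$$\Omega_s=\operatorname{conv}\bigl(B\cup\{P_{s+1},\dots,P_{N+1}\}\bigr)\subset D_1,\qquad 0\le s\le N.$$

The preceding inequalities and (c) give

$$u_s(P_{s+1})=1,\qquad u_s(P_t)\le0\ \ (t\le s),\qquad 0\le u_s\le2\ \text{ on }\Omega_s. \tag{1}$$

*If $\operatorname{vol}\Omega_k\le\frac32\operatorname{vol}\Omega_{k+T}$, then the matrix $M_{ij}=u_{k+i}(P_{k+j+1})$, $1\le i,j\le T$, is $(n+1,3n)$-ordered.*

The rank is at most $n+1$ because the $u_s$ are affine. By (1), it remains to bound the negative entries. Suppose that $u=u_{k+i}$ takes the value $-y<0$ at a point $P\in\Omega_k$. On $\Omega_{k+T}$ we have $0\le u\le2$. The homothety with centre $P$ and ratio $y/(y+2)$ therefore maps $\Omega_{k+T}$ into $\Omega_k\cap\{u\le0\}$, and the image meets $\Omega_{k+T}$ in a set of volume zero. It follows that $(y/(y+2))^n\le\frac12$. Thus $e^{2n/y}\ge2$, and $y<3n$.

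**B. Bounding the order of the matrix.** *Every $(d,K)$-ordered matrix of order $T$ satisfies*

$$\ln T\le10^4\sqrt d\,\ln^{5/2}(8dK). \tag{2}$$

Put $L=\ln T$, $\lambda=\ln(8dK)>2$ and $p=1-1/\lambda\in(\frac12,1)$. We may assume $L\ge128\lambda$, since otherwise (2) is clear. The matrix $A=M-M^{\mathsf T}$ is skew-symmetric, has rank at most $2d$, and satisfies

$$A_{ij}=|M_{ij}|+|M_{ji}|\in[0,2K]\qquad(i<j).$$

We shall weight the indices so that the first and third moments of these nonnegative entries are small, while the rank keeps the second moment large. The weights come from trading a potential against entropy, an idea akin to the entropy decompositions of <sup>(8)</sup>.

Write $\Phi(X)$ for the sum of the $p$-th powers of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ of $X$. We use four standard facts (see <sup>(9)</sup>, Chapters IV and V).

- Rotfel'd's inequality: $\Phi(X+Y)\le\Phi(X)+\Phi(Y)$.
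- Horn's inequality: $\Phi(XY)\le\sum_a\sigma_a(X)^p\sigma_a(Y)^p$.
- The function $\operatorname{tr}X^p$ is concave on positive semidefinite matrices.
- If $\Sigma=\operatorname{diag}(\sigma_a)$ is positive definite and $\Delta$ is symmetric, then

$$-\frac{d^2}{dt^2}\operatorname{tr}(\Sigma+t\Delta)^p\Big|_{t=0}=\sum_{b,c}p\,\frac{\sigma_c^{p-1}-\sigma_b^{p-1}}{\sigma_b-\sigma_c}\,\Delta_{bc}^2, \tag{3}$$

where the quotient is understood as a limit when $\sigma_b=\sigma_c$.

*The weights.* For a probability vector $\nu$ on $\{1,\dots,T\}$, let $S(\nu)=-\sum\nu_i\ln\nu_i$, and let $X_\nu$ denote the matrix $(\sqrt{\nu_i\nu_j}\,X_{ij})$. Put $\kappa=4\lambda/L$ and fix a vector $\nu$ minimizing

$$\ln\bigl(1+\Phi(A_\nu)\bigr)-\kappa S(\nu).$$

Define $\tau>0$ by $\tau^p=8\kappa(1+\Phi(A_\nu))$. Minimality and the inequality $\ln x\le x-1$ give, for every probability vector $\nu'$,

$$\Phi(A_\nu)-\Phi(A_{\nu'})\le\frac{\tau^p}{8}\bigl(S(\nu)-S(\nu')\bigr). \tag{4}$$

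We always have $\Phi(A_{\nu'})\le4dK$, so the logarithmic term lies in $[0,\lambda]$. Comparison with the uniform vector yields $S(\nu)\ge\frac34L$. Let $\Lambda=\{i:\nu_i\le T^{-1/4}\}$. Its complement has at most $T^{1/4}$ elements, whence

$$S(\nu)\le\ln2+\nu(\Lambda)L+(1-\nu(\Lambda))L/4.$$

It follows that $\nu(\Lambda)\ge\frac12$.

The principal submatrix of $M_\nu$ on $\Lambda$ has trace at least $\frac12$ and rank at most $d$. The sum of the squares of its entries is therefore at least $1/(4d)$. The diagonal contributes at most $T^{-1/4}\le1/(8d)$ to this sum. Hence

$$F:=\sum_{i,j}\nu_i\nu_jA_{ij}^2\ge\frac1{8d}. \tag{5}$$

By Hölder's inequality, $\Phi(A_\nu)\le(2d)^{1-p}(2dF)^{p/2}\le e\,(2dF)^{p/2}$. With (5) this gives $1+\Phi(A_\nu)\le4(8dF)^{p/2}$. Since $32\kappa\le1$, we conclude that

$$\tau\le(32\kappa)^{1/p}\sqrt{8dF}\le\frac{128\lambda}{L}\sqrt{8dF}. \tag{6}$$

From now on discard the indices of zero weight, and write $\mathbf E$ for the mean with respect to $\nu$. The canonical form of a skew-symmetric matrix gives

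$$A_{ij}=\sum_a(-1)^{a+1}\sigma_af_a(i)f_{a'}(j). \tag{7}$$

Here $\sigma_1=\sigma_2\ge\sigma_3=\sigma_4\ge\dots$ are the nonzero singular values of $A_\nu$, the functions $f_a$ are orthonormal in $L^2(\nu)$, and $a\mapsto a'$ interchanges $2k-1$ and $2k$. In particular, $F=\sum\sigma_a^2$.

Let $\Gamma(\nu')$ be the matrix with entries $\sqrt{\sigma_a\sigma_b}\sum_i\nu'_if_a(i)f_b(i)$. We have $A_{\nu'}=XOX^{\mathsf T}$, where $X_{ia}=\sqrt{\nu'_i\sigma_a}\,f_a(i)$, the matrix $O$ is orthogonal, and $X^{\mathsf T}X=\Gamma(\nu')$. Horn's inequality shows that

$$\Phi(A_{\nu'})\le\operatorname{tr}\Gamma(\nu')^p,\quad\text{with equality for }\nu'=\nu. \tag{8}$$

*The largest singular value.* We claim that

$$\sigma_1\le\tau. \tag{9}$$

Partition the indices into cells according to the pair of integers $(\lfloor8f_1\rfloor,\lfloor8f_2\rfloor)$. Let $\pi_k$ be the weights of the cells, and $\nu^k$ the conditional distributions on them. Each of the two integers has mean modulus at most 9. By Gibbs' inequality its entropy is at most $1+\ln\sum_{z\in\mathbb Z}e^{-|z|/9}<4$. Thus

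$$S(\nu)-\sum_k\pi_kS(\nu^k)=S(\pi)\le8.$$

Write $A=A'+A''$, where $A'$ consists of the terms $a=1,2$ in (7). Applying the argument for (8) to $A''$, and then concavity, we get

$$\sum_k\pi_k\Phi(A''_{\nu^k})\le\Phi(A_\nu)-2\sigma_1^p.$$

Also $\Phi(A'_{\nu^k})=2(\sigma_1\alpha_k)^p$, where $\alpha_k$ is the area of the parallelogram spanned by $f_1,f_2$ in $L^2(\nu^k)$. On the cell, write $f_a=c_a+e_a$ for $a=1,2$, where the constant function $c_a$ is the conditional mean and $|e_a|\le\frac18$. Then $f_1\wedge f_2=c_1\wedge e_2+e_1\wedge f_2$, so

$$\alpha_k\le\tfrac18\bigl(\|f_1\|_{L^2(\nu^k)}+\|f_2\|_{L^2(\nu^k)}\bigr),\qquad\sum_k\pi_k\alpha_k\le\tfrac14.$$

Consequently $\sum\pi_k\Phi(A'_{\nu^k})\le2\cdot4^{-p}\sigma_1^p\le\sigma_1^p$. Rotfel'd's inequality now gives $\sum\pi_k\Phi(A_{\nu^k})\le\Phi(A_\nu)-\sigma_1^p$. Averaging (4) over $\nu'=\nu^k$ proves (9).

*The second variation.* Let $\mathbf Eg=0$, and take $\nu^\pm=(1\pm tg)\nu$ with $t$ small. Then

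$$S(\nu)-\tfrac12\bigl(S(\nu^+)+S(\nu^-)\bigr)=\tfrac12t^2\,\mathbf Eg^2+o(t^2).$$

Moreover, $\Gamma(\nu^\pm)=\Sigma\pm t\Delta$ with $\Delta_{bc}=\sqrt{\sigma_b\sigma_c}\,\mathbf E(gf_bf_c)$. Average (4) over the two signs and use (8). Letting $t\to0$, we find that the sum in (3) is at most $\frac18\tau^p\,\mathbf Eg^2$.

If $x=\sigma_c/\sigma_b\le1$, the coefficient of $(\mathbf Egf_bf_c)^2$ in that sum is

$$p\,\sigma_c^p\,\frac{1-x^{1-p}}{1-x}\ge p(1-p)\sigma_c^p\ge\frac{\sigma_c^p}{2\lambda}.$$

Therefore

$$\sum_{b,c}\min(\sigma_b,\sigma_c)^p\,(\mathbf Egf_bf_c)^2\le\frac{\lambda\tau^p}{4}\,\mathbf Eg^2. \tag{10}$$

*Third moments.* For a set $I$ of indices put

$$U^I_{abc}=\mathbf E(1_If_af_bf_c),\qquad w(I)=\sum_{a,b,c}\sigma_a\sigma_b\sigma_c\,(U^I_{abc})^2.$$

Let $\mu_a=\mathbf E(1_If_a)$ and $g_a=1_If_a-\mu_a$. Then

$$U^I_{abc}=\mu_a\delta_{bc}+\mathbf E(g_af_bf_c),\qquad\sum_a\mu_a^2\le\nu(I),\qquad\mathbf Eg_a^2\le\mathbf E(1_If_a^2).$$

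Since $U^I$ is symmetric, $w(I)$ is at most three times the part of the sum in which $b,c\ge a$. In that part, (9) gives $\sigma_a\sigma_b\sigma_c\le\tau^{1-p}\sigma_a^2\min(\sigma_b,\sigma_c)^p$. Using $(x+y)^2\le2x^2+2y^2$ and applying (10) to each $g_a$, we obtain

$$w(I)\le6\tau F\,\nu(I)+\tfrac32\lambda\tau\sum_a\sigma_a^2\,\mathbf E(1_If_a^2).$$

For any family of disjoint sets $I$ it follows that

$$\sum_Iw(I)\le\bigl(6+\tfrac32\lambda\bigr)\tau F\le5\lambda\tau F. \tag{11}$$

For any two sets $I,J$ we also have

$$\sum_{I\times J}\nu_i\nu_jA_{ij}\le\frac\tau2\bigl(\nu(I)+\nu(J)\bigr),\qquad\sum_{I\times J}\nu_i\nu_jA_{ij}^3\le\frac12\bigl(w(I)+w(J)\bigr). \tag{12}$$

The first inequality follows from (9). The second holds because, by (7), its left side equals $\sum\pm\sigma_a\sigma_b\sigma_cU^I_{abc}U^J_{a'b'c'}$.

*Use of the signs.* We split the triangle $i<j$ dyadically, as is usual for the triangular projection <sup>(10)</sup>. Assign to the index $i$ the point $x_i=\sum_{j<i}\nu_j+\frac12\nu_i$ of $[0,1)$, and let

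$$h=\lceil\log_2(256dK^2)\rceil\le5\lambda.$$

Call a pair $i<j$ separated if $x_i$ and $x_j$ lie in different half-open dyadic intervals of length $2^{-h}$. Let $\sum'$ denote summation over separated pairs with the weights $\nu_i\nu_j$.

For fixed $i$, the indices $j>i$ not separated from $i$ have total weight at most $2^{1-h}$. The unseparated pairs thus contribute at most $8K^22^{-h}\le1/(32d)\le F/4$ to the sum $\sum_{i<j}\nu_i\nu_jA_{ij}^2=F/2$. Hence $\sum'A_{ij}^2\ge F/4$.

The separated pairs form a disjoint union of products $I\times J$, where $I$ and $J$ correspond to the left and right halves of a dyadic interval of length $2^{-l}$, $0\le l<h$. For each $l$ these index sets are disjoint. By (11) and (12),

$$\sum\nolimits'A_{ij}\le\tfrac12h\tau,\qquad\sum\nolimits'A_{ij}^3\le\tfrac52h\lambda\tau F.$$

All the entries in these sums are nonnegative, so the Cauchy–Schwarz inequality gives

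$$\frac{F^2}{16}\le\Bigl(\sum\nolimits'A_{ij}\Bigr)\Bigl(\sum\nolimits'A_{ij}^3\Bigr)\le\frac54h^2\lambda\tau^2F.$$

Thus $F\le500\lambda^3\tau^2$. Substituting (6) and cancelling $F$, we get $L^2\le4000\cdot128^2\,d\lambda^5$, which implies (2).

**C. Constructing a long run.** Let $T=2^\ell$ with $\ell\ge1$, and identify $0,\dots,T-1$ with the binary words of length $\ell$. Let $G_{ij}$ equal $-2$, $4$, $2$ for $j<i$, $j=i$, $j>i$ respectively. With brackets denoting indicators,

$$G_{ij}=-2+6\,[i=j]+4\sum_\omega[i\text{ begins with }\omega0]\,[j\text{ begins with }\omega1],$$

where $\omega$ runs over the words of length less than $\ell$. This represents $G_{ij}$ as a scalar product $(\alpha_i,\beta_j)$ of vectors with squared lengths at most $4\ell+8\le12\ell$.

Following <sup>(4)</sup>, we reduce the dimension by the Johnson–Lindenstrauss lemma <sup>(11)</sup>. It states that any $k\ge2$ vectors can be mapped linearly into dimension $O(\gamma^{-2}\ln k)$ with relative change at most $\gamma\in(0,\frac12)$ in their squared lengths. Apply it to the vectors $\alpha_i$, $\beta_j$, $\alpha_i\pm\beta_j$ with $\gamma=1/(24\ell)$. Whenever $n-1\ge C_0\ell^3$, for an absolute constant $C_0\ge1$, we obtain $a_i,v_j\in\mathbb R^{n-1}$ such that

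$$|(a_i,v_j)-G_{ij}|\le\tfrac12,\qquad\|a_i\|,\|v_j\|\le4\sqrt\ell. \tag{13}$$

We now place $q$ copies of this configuration at decreasing scales. Write $P=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. For $0\le k<q$, $0\le i<T$ and $s=kT+i+1$, put

$$\varphi_s(P)=1+10^k(a_i,x)-100^ky,\qquad W_s=(10^{-k}v_i,\,100^{-k}).$$

Also put $W_0=(0,2)$. If $t=k'T+j+1$ and $z=10^{k-k'}$, then

$$\varphi_s(W_t)=1+z(a_i,v_j)-z^2.$$

Considering separately $z=1$, $z\le\frac1{10}$, $z\ge10$ and the point $W_0$, we find

$$\varphi_s(W_t)\le-1\ \ (t<s),\qquad\varphi_s(W_s)\ge\tfrac72,\qquad\tfrac12\le\varphi_s(W_t)\le\tfrac52\ \ (t>s). \tag{14}$$

Let $\eta=1/(10\sqrt\ell)$, and let $B$ be the ball of radius $r=100^{1-q}\eta$ about the origin. Since $\|\operatorname{grad}\varphi_s\|\le5\sqrt\ell\,100^{q-1}$, we have $\frac12\le\varphi_s\le\frac32$ on $B$.

The system consists of the inequalities

$$\|P\|_\infty\le5\sqrt\ell,\qquad\varphi_s(P)+\eta\|P-W_s\|_\infty\le\varphi_s(W_s)\quad(1\le s\le qT), \tag{15}$$

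each written out as $2n$ linear inequalities, together with

$$H_s(P)=-\varepsilon^s\varphi_s(P)\le0\qquad(1\le s\le qT). \tag{16}$$

Here $\varepsilon>0$ is so small that, for every $s$, the function $\sum_{t>s}\varepsilon^{t-s}\varphi_t$ has Lipschitz constant at most $\eta/2$ in the norm $\|\cdot\|_\infty$.

The ball $B$ and all the points $W_t$ lie inside the cube in (15), where $\eta\|P-W_s\|_\infty<1$. By (14) and the bounds on $B$, the inequalities (15) hold at every $W_t$, and they hold strictly at $W_0$ and on $B$. Thus (a) and (b) are satisfied for $P_1=W_0$, with $V_1=\{1,\dots,qT\}$ and

$$R/r=50\,\ell\sqrt n\cdot100^{q-1}. \tag{17}$$

*If $\theta$ is close enough to 1, every run from $W_0$ obeying (c) has exactly $qT$ stages.*

Suppose that $V_s=\{s,\dots,qT\}$. By (15) and the choice of $\varepsilon$,

$$Q_s(P)-Q_s(W_s)\ge\tfrac12\varepsilon^s\eta\,\|P-W_s\|_\infty\qquad(P\in D_s).$$

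The inequalities defining $D_s$ hold weakly at $W_s$ and strictly at the origin. So $W_s$ lies in the closure of $D_s$, and $\inf_{D_s}Q_s=Q_s(W_s)$. Condition (c) therefore forces

$$\|P_{s+1}-W_s\|_\infty\le\frac{2(1-\theta)\,|Q_s(W_s)|}{\varepsilon^s\eta}.$$

For $\theta$ close to 1, all the $\varphi_t$ have the same signs at $P_{s+1}$ as at $W_s$. By (14), $V_{s+1}=\{s+1,\dots,qT\}$, and the assertion follows by induction.

**Theorem.** *There are absolute positive constants $c$, $C$, $n_0$ with the following properties.*

*1) If $n\ge2$ and $\rho\ge2$, every run satisfying (a)–(c), with any number of constraints, has*

$$N\le\exp\bigl(C\sqrt n\,\ln^{5/2}n\bigr)\ln\rho. \tag{18}$$

*2) If $\rho\ge n\ge n_0$, there are a system of linear inequalities in $\mathbb R^n$ and a starting point satisfying (b), and a number $\theta_0<1$, such that every run obeying (c) with $\theta\ge\theta_0$ has*

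$$N\ge\exp\bigl(cn^{1/3}\bigr)\ln\rho. \tag{19}$$

*This system has $m=(2n+1)N+2n$ inequalities, and each stage gains exactly one of them.*

To prove 1), let $T$ be the least integer for which (2) fails with $d=n+1$ and $K=3n$. By parts A and B,

$$\operatorname{vol}\Omega_k>\tfrac32\operatorname{vol}\Omega_{k+T}\qquad(0\le k\le N-T).$$

On the other hand, $\operatorname{vol}\Omega_0\le\rho^n\operatorname{vol}\Omega_N$ by (b). Hence $\lfloor N/T\rfloor\ln\frac32\le n\ln\rho$, and $N\le T(1+3n\ln\rho)$. This gives (18).

To prove 2), take in part C the largest $\ell$ with $C_0\ell^3\le n-1$, and put $q=1+\lfloor\frac17\log_{100}\rho\rfloor$. For large $n$, formula (17) gives $R/r\le50n^{5/6}\rho^{1/7}\le\rho$. The number of stages is $N=q2^\ell\ge\frac1{33}2^\ell\ln\rho$, which implies (19). The count of inequalities is read off from (15) and (16). The theorem is proved.

Taking $\rho=n$ in 2), we see that Ivanov's bound $m$ is attained up to a factor $O(\ln^3m)$ by systems whose dimension and condition number are both $O(\ln^3m)$. In each fixed dimension $n\ge2$, by contrast, the worst case has exact order $\ln\rho$ as $\rho\to\infty$. For this lower bound, carry out the construction following (13) with $T=1$, $a_0=v_0=(2,0,\dots,0)$, and $\ell$ replaced by 1.

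We turn to the role of the assumptions. Take $n=1$, $P_1=2$, the constraint $|x|\le3$, and numbers $2>p_1>\dots>p_{N+1}=1$. Let $c_j=\frac12(p_j+p_{j+1})$, and let $\varepsilon$ be small.

- If (c) is dropped, the constraints $H_j=\varepsilon^j(x-p_j)$, $1\le j\le N$, admit the run $P_{s+1}=c_s$.
- If (a) is dropped, take $H_j=\varepsilon^j\psi_j$, where $\psi_j$ is made of two parabolic arcs with common vertex $(c_j,-1)$ and vanishes at $-2$ and $p_j$. The exact minimizer of $Q_s$ tends to $c_s$ as $\varepsilon\to0$, so each stage again gains one constraint.

In both examples $\rho=3$ and $N$ is arbitrary.

The constraints (16) are very unequally scaled. Bound (19) also holds for constraints with unit gradients: repeat the $s$-th normalized constraint $k_s$ times, with all ratios $k_{s+1}/k_s$ small enough. A large $m$ cannot then be avoided. Indeed, if $k$ normalized constraints are violated at $P_s$, then $Q_s(P_{s+1})\le-kr/2$, while each of them is at least $-2R$ at $P_{s+1}$. At least $k/(4\rho)$ of them become satisfied, and so $N\le1+4\rho\ln m$.

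One may also take for $Q_s$ a single violated constraint instead of the sum. Relations (1) remain true, so (18) holds for every rule of selection. Bound (19) holds for the rule of least index, and in that case scaling is irrelevant.

We have not determined the exact exponent of $n$. The gap between $\frac13$ in (19) and $\frac12$ in (18) corresponds to the gap between $\ln^3T$ and $\ln^2T$ in <sup>(4)</sup>, and it is left open here.

## REFERENCES

1. V. V. Ivanov, On algorithms of rapid descent, *Dokl. Akad. Nauk SSSR* (1962). English translation: sovietrxiv.org/items/ru-196201.36354.
2. P. Wolfe, The composite simplex algorithm, *SIAM Review*, **7** (1965).
3. A. V. Fiacco, G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.
4. N. Alon, T. Lee, A. Shraibman, S. Vempala, The approximate rank of a matrix and its algorithmic applications, *Proc. STOC* (2013); ECCC TR12-169.
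5. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18** (2009).
6. *Perturbed triangular matrices have high rank: proof and applications*, arXiv:2612.14876 (2026).
7. A. Yu. Levin, On an algorithm for the minimization of convex functions, *Dokl. Akad. Nauk SSSR*, **160** (1965).
8. R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields*, **176** (2020).
9. R. Bhatia, *Matrix Analysis*, Springer, 1997.
10. S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, **34** (1970).
11. W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.*, **26** (1984).
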